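\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title{On the Non-Classicality of the Auxiliary Function in Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The auxiliary function $E_0(s,P)$ of a classical-quantum channel is nonnegative, nondecreasing and, by a theorem of Cheng and Hsieh, concave in $s\geq0$, just as for a classical channel. We ask whether it always \emph{is} the auxiliary function of some classical channel, with alphabets of any finite size. The answer is no, and the difference already shows in the third derivative at $s=0$. We prove a lower bound on this derivative that holds for all classical channels and is attained by low-noise symmetric channels. We then construct a classical-quantum channel, with a very large alphabet, that violates the bound. Its reliability function is not that of any discrete memoryless channel, and close enough to capacity it lies strictly below that of any given discrete memoryless channel with the same capacity and dispersion. We also show that on every interval of $s\geq 0$, some classical-quantum auxiliary function cannot be uniformly approximated by classical ones with fixed input distributions.
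\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Q(y|x)$ be a discrete memoryless channel (DMC) with finite alphabets, and let $P$ be an input distribution. Gallager's \emph{auxiliary function} is
\begin{equation}\label{eq:cE0}
E_0(s,P)\triangleq-\log\sum_y\Big(\sum_xP(x)Q(y|x)^{\frac1{1+s}}\Big)^{1+s},\qquad s\geq0 .
\end{equation}
It is nonnegative, nondecreasing and concave in $s$. After maximization over $P$, its Legendre transform gives the \emph{reliability function}, i.e., the best exponent of the error probability, at rates above the critical rate \cite{Gal68,SGB67}.

A \emph{classical-quantum} (c-q) channel assigns to each letter $x$ of a finite alphabet a density matrix $W_x$. Its auxiliary function \cite{BH98,Hol00} is
\begin{equation}\label{eq:qE0}
E_0(s,P)\triangleq-\log\Tr\Big(\sum_xP(x)W_x^{\frac1{1+s}}\Big)^{1+s}.
\end{equation}
The basic properties of Eq.~\eqref{eq:cE0} have been extended to Eq.~\eqref{eq:qE0} one after another. Concavity was proved for $0\le s\le1$ in Ref.~\cite{FNY06}, for all $s\geq0$ by Cheng and Hsieh \cite{CH16}, and for $-1<s<0$ in Ref.~\cite{CGH22}. The formula for the reliability function at high rates also carries over \cite{Dal13,Ren25,LY25}.

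These results suggest a question that, to our knowledge, has not been raised. \emph{Is every function of the form \eqref{eq:qE0} also of the form \eqref{eq:cE0}, or at least a limit of such functions, if the classical alphabets, channel and input may be chosen freely?} A positive answer would explain the concavity theorems at once. The corresponding statement for hypothesis testing is true: the Nussbaum--Szko\l a distributions \cite{NS09} reproduce $\Tr\rho^\alpha\sigma^{1-\alpha}$ for all $\alpha$ simultaneously. That construction does not settle our question, because $E_0$ involves an optimized state $\sigma$ whose eigenbasis moves with $s$.

The closest earlier work on the possible values of $E_0$ is classical. It compares two orders, or one order and the capacity, for a fixed input alphabet \cite{GLM13,Als15,SI17}. The term that follows capacity and dispersion in classical coding is studied in Ref.~\cite{YKE22} under the name of channel skewness. Two recent separations between classical and quantum information concern other objects. Ref.~\cite{WHMC26} treats universal codes. Ref.~\cite{Fan26} treats multipartite entropy inequalities, and its counterexample, like our first one, is perturbative.

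In this paper, we answer the question in the negative.
\begin{enumerate}
\item The third derivative of Eq.~\eqref{eq:cE0} at $s=0$ is bounded below in terms of the first two, with equality for low-noise $N$-ary symmetric channels (Theorem~\ref{theo:classical}).
\item For very large $N$, the bound is violated once the receiver is also given one qubit that weakly indicates whether an error occurred (Theorem~\ref{theo:main}). No DMC has the reliability function of this channel (Corollary~\ref{coro:rel}).
\item Any two values of Eq.~\eqref{eq:qE0} can be approximated simultaneously by a classical channel, but three values in general cannot (Theorem~\ref{theo:three}).
\item On every interval of $[0,\infty)$, some function \eqref{eq:qE0} is at a positive uniform distance from the set of all functions \eqref{eq:cE0} (Theorem~\ref{theo:interval}).
\end{enumerate}

Sec.~\ref{sec:tools} collects the tools. Sec.~\ref{sec:main} states and proves the results, and Sec.~\ref{sec:conclusion} lists what remains open.

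\section{Technical Tools}\label{sec:tools}

Logarithms are natural. Throughout, we write
\begin{equation}
F(s)\triangleq e^{-E_0(s,P)},\qquad\theta\triangleq\frac s{1+s},\qquad E_0(s,P)=Is-\frac V2s^2+\frac T6s^3+O(s^4).
\end{equation}
The \emph{capacity} is $C=\max_PI$, and the \emph{dispersion} is the least $V$ among inputs with $I=C$. We call $F$ \emph{classical} if it comes from Eq.~\eqref{eq:cE0} for some DMC and some $P$.

\begin{prop}[Classical Functions]\label{prop:classical}
\leavevmode
\begin{itemize}
\item[\textnormal{(a)}] Every classical $F$ is a finite convex combination of functions $(\E e^{\theta Z})^{1+s}$, where $Z$ is a random variable with finitely many values and $\E e^Z\le1$.
\item[\textnormal{(b)}] Every finite convex combination of functions $e^{-sK}$, with $e^{-K}\in(0,1]$ rational, is classical.
\end{itemize}
\end{prop}
\begin{proof}
(a) Let $P_Y$ be the output distribution and put $Z=\log[P_Y(Y)/Q(Y|X)]$. Then $F(s)=\sum_yP_Y(y)\,\E[e^{\theta Z}|Y=y]^{1+s}$, and $\E[e^Z|Y=y]=P\{x:Q(y|x)>0\}\le1$.

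(b) Take $x$ uniform on $\mathbb Z_n$. With probability $\pi_k$, output $k$ together with $x$ plus a uniform element of $\{1,\dots,n_k\}$. This gives $F(s)=\sum_k\pi_k(n_k/n)^s$.
\end{proof}

All our quantum examples have additive noise and one qubit of information about the noise. Given a distribution $\pi>0$ on $\mathbb Z_N$ and qubit states $\rho_j$, define the \emph{flagged channel}
\begin{equation}
W_x=\sum_{j\in\mathbb Z_N}\pi(j)\,|x+j\rangle\langle x+j|\otimes\rho_j,\qquad x\in\mathbb Z_N .
\end{equation}
For each $s\geq0$, $F(s)$ is convex in $P$ and invariant under cyclic shifts of $P$. Hence the uniform input maximizes $E_0(s,P)$ for all $s\geq 0$, and it attains both the capacity and the dispersion. The same holds for the channels in Proposition~\ref{prop:classical}(b). We always use the uniform input for flagged channels, so that
\begin{equation}\label{eq:flag}
F(s)=N^{-s}\Tr\Big(\sum_j\pi(j)^{1-\theta}\rho_j^{1-\theta}\Big)^{1+s}
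=\Tr\Big(\sum_j\pi(j)\,(N\pi(j))^{-\theta}\rho_j^{1-\theta}\Big)^{1+s}.
\end{equation}

\begin{lemm}[Coding Theorems \cite{Gal68,SGB67,Dal13,Ren25,LY25,AW14}]\label{lemm:coding}
Put $E_0(s)=\max_PE_0(s,P)$. The reliability function $E(R)$ of a DMC or a c-q channel is positive for $R<C$, vanishes for $R>C$, and satisfies
\begin{equation}\label{eq:coding}
\max_{0\le s\le1}\{E_0(s)-sR\}\le E(R)\le\sup_{s\geq0}\{E_0(s)-sR\},
\end{equation}
where the upper bound holds wherever it is continuous in $R$. For a DMC with $C>0$ and dispersion $V$, we have $E(R)/(C-R)^2\to1/(2V)\in(0,\infty]$ as $R\nearrow C$.
\end{lemm}

\begin{lemm}[Hermite Interpolation; see, e.g., \cite{dB05}]\label{lemm:hermite}
Let $H$ be the polynomial of degree less than $n$ that interpolates $e^z$ at real nodes $z_1,\dots,z_n$, counted with multiplicity. Its coefficient of $z^{n-1}$ is the divided difference $\exp[z_1,\dots,z_n]$, and
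\begin{equation}
e^z-H(z)=\exp[z_1,\dots,z_n,z]\prod_i(z-z_i).
\end{equation}
Moreover, $\exp[z_1,\dots,z_n]$ is the value at $1$ of the convolution on $[0,\infty)$ of the functions $\tau\mapsto e^{z_i\tau}$.
\end{lemm}

The last two lemmas are needed only for Theorem~\ref{theo:interval}. Fix $r>1$. For a probability measure $\mu$ on $\mathbb R$ and a real number $x>0$, let $L_\mu(x)=\int x^u\,d\mu(u)$. An \emph{$r$-mixture} is a finite-valued function
\begin{equation}\label{eq:mixture}
G(x)=\int L_\mu(x)^r\,d\nu(\mu),\qquad x>0,
\end{equation}
where $\nu$ is a finite positive measure. Such functions appear when a classical $F$ is magnified around $s=r-1$.

\begin{lemm}[Scaling Limits]\label{lemm:limit}
Define $t_K(x)$ by $1/t_K(x)=1/r+K^{-1}\log x$. Suppose that, along a sequence $K\to\infty$, there are classical $F_K$ and constants $A_K,B_K>0$ such that
\[
A_KB_K^{t_K(x)}F_K(t_K(x)-1)\to G(x)<\infty\qquad\text{for every }x>0 .
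\]
Then $G$ is an $r$-mixture.
\end{lemm}
\begin{proof}
By Eq.~\eqref{eq:cE0}, $A_KB_K^tF_K(t-1)$ is a finite sum of terms $g(t)=(\sum_iw_iq_i^{1/t})^t$ with $w_i,q_i>0$. Let $\mu$ put mass $w_i(q_i/g(r))^{1/r}$ at $K^{-1}\log(q_i/g(r))$. This is a probability measure, and $g(t_K(x))=g(r)L_\mu(x)^{t_K(x)}$. Hence there are measures $\nu_K$ with $\int L_\mu(x)^{t_K(x)}d\nu_K\to G(x)$. Their total masses tend to $G(1)$. Since $L\le1+L^t$ for $t\geq1$, the integrals $\int L_\mu(x)\,d\nu_K$ stay bounded for each $x$.

Pass to a subsequence along which $\nu_K\to\nu$ weakly on the compact space of probability measures on $[-\infty,\infty]$. The truncation $L_\mu^S(x)=\int\min\{x^u,S\}\,d\mu$ is continuous in $\mu$, and $0\le L_\mu(x)-L_\mu^S(x)\le L_\mu(x^2)/S$. For $1\le t\le r+1$, Lyapunov's inequality gives
\[
0\le L_\mu(x)^t-L_\mu^S(x)^t\le\frac tSL_\mu(x)^{t-1}L_\mu(x^2)\le\frac{r+1}S\big(1+L_\mu(x^{r+2})\big).
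\]
Therefore $G(x)-\int L_\mu^S(x)^rd\nu=O(1/S)$, and Eq.~\eqref{eq:mixture} follows by monotone convergence. As $G$ is finite, almost every $\mu$ has no mass at $\pm\infty$.
\end{proof}

Denote by $\Omega_\alpha$ the set of $\mu$ that are supported in $[\alpha/r,\infty)$ and have $\beta\triangleq\mu\{\alpha/r\}>0$. For such $\mu$ we write
\begin{equation}
L_\mu(x)^r=\beta^rx^\alpha(1+w(x))^r,\qquad w(x)=\int_{(0,\infty)}x^v\,d\tilde\mu(v).
\end{equation}

\begin{lemm}[Leading Terms]\label{lemm:peel}
In Eq.~\eqref{eq:mixture}, let $\Omega$ be a measurable set of measures $\mu$, and put $G_\Omega=\int_\Omega L_\mu^r\,d\nu$. Let $x\to0$.
\begin{itemize}
\item[\textnormal{(a)}] If $G_\Omega(x)=O(x^\alpha)$, then almost every $\mu\in\Omega$ is supported in $[\alpha/r,\infty)$. Moreover, $x^{-\alpha}G_\Omega(x)$ is nondecreasing in $x$ and tends to $\int_{\Omega\cap\Omega_\alpha}\beta^rd\nu$.
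\item[\textnormal{(b)}] If $G_\Omega(x)=Ax^\alpha+O(x^{\alpha+d})$ with $d>0$, then $\int_{\Omega\cap\Omega_\alpha}\beta^rd\nu=A$. Almost everywhere, $\tilde\mu$ is supported in $[d,\infty)$ on $\Omega\cap\Omega_\alpha$, and $\mu$ is supported in $[(\alpha+d)/r,\infty)$ on $\Omega\setminus\Omega_\alpha$.
\end{itemize}
Replacing $(x,u)$ by $(1/x,-u)$ gives the corresponding statements for $x\to\infty$.
\end{lemm}
\begin{proof}
If $\mu$ has mass below $\alpha/r$, then $x^{-\alpha}L_\mu(x)^r\to\infty$. So (a) follows from Fatou's lemma and dominated convergence. In (b), the value of $A$ is given by (a), and hence
\[
G_\Omega(x)-Ax^\alpha=x^\alpha\int_{\Omega\cap\Omega_\alpha}\beta^r\big[(1+w)^r-1\big]d\nu+G_{\Omega\setminus\Omega_\alpha}(x).
\]
Both terms are nonnegative, so both are $O(x^{\alpha+d})$. Apply $(1+w)^r-1\geq rw$ and Fatou's lemma to the first, and (a) to the second.
\end{proof}

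\section{Main Results}\label{sec:main}

We first fix some notation. Let $a<0$, $b\geq8$ and $\Delta=b-a$. Let $H$ be the cubic that interpolates $e^z$ at $a,a,b,b$, and let $c>0$ be its leading coefficient. Let $\ell$ be the affine function that interpolates $e^z$ at $a,b$, and define $m$ by $\ell(m)=1$.

For a smooth $F$ with $F(0)=1$, put $\Lambda(\theta)=F(s)^{1-\theta}$ and $\partial=d/d\theta$, and define
\begin{equation}\label{eq:B}
\cB(F)\triangleq H(\partial)\Lambda(0)+3c\,(\Lambda'(0)-m)^2 .
\end{equation}
Since $\log\Lambda=-I\theta+V\theta^2/2+(3V-T)\theta^3/6+O(\theta^4)$, this equals
\begin{equation}\label{eq:BIVT}
\cB(F)=H(-I)+\tfrac12H''(-I)V+3c\big(V+(I+m)^2\big)-cT .
\end{equation}
An upper bound on $\cB$ is therefore a lower bound on $T$ in terms of $I$ and $V$.

Denote by $S_{N,q}$ the symmetric channel on $\mathbb Z_N$ that, with probability $q$, replaces its input by a uniformly random letter. Its error probability is $p=q(1-1/N)$. The nodes associated with it are
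\begin{equation}\label{eq:nodes}
a=-\log\big(N(1-p)\big),\qquad b=-\log q .
\end{equation}

\begin{theo}\label{theo:classical}
For all $a<0$ and $b\geq8$, every classical $F$ satisfies $\cB(F)\le1$. If $N\geq2$ and $0<q\le e^{-8}$, then equality holds for $S_{N,q}$ with the uniform input and the nodes \eqref{eq:nodes}. In particular, this channel has the least $T$ among all classical channels and inputs with the same $I$ and $V$.
\end{theo}

\begin{proof}
The core of the proof is the following moment inequality.

\begin{lemm}\label{lemm:moment}
If $\E|Z|^3<\infty$ and $\E e^Z\le1$, then $\E H(Z)+3c(\E Z-m)^2\le1$.
\end{lemm}
\begin{proof}
Put $\psi(z)=e^z-H(z)\geq0$, $\chi(z)=e^z-\ell(z)$ and $\eta=1-\E e^Z\geq0$. Let $d$ be the slope of $\ell$. Then
\[
1-\E H(Z)=\eta+\E\psi(Z),\qquad d\,(m-\E Z)=\eta+\E\chi(Z).
\]
Let $\varphi=(c/d^2)\chi^2/\psi$, extended continuously at $a$ and $b$. The Cauchy--Schwarz inequality gives
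\[
c(\E Z-m)^2\le\big(\eta+\E\psi(Z)\big)\big(c\eta/d^2+\E\varphi(Z)\big).
\]
It suffices to show that the last factor is at most $1/3$.

Let $k(\tau)=(1-e^{-\Delta\tau})/\Delta$, $k_2=k*k$ and $u=b-z$. By Lemma~\ref{lemm:hermite}, $d=e^bk(1)$, $c=e^bk_2(1)$, and
\begin{equation}\label{eq:phi}
\varphi(z)=\frac c{d^2}\,e^z\,\frac{\big(\int_0^1k(\tau)e^{u\tau}d\tau\big)^2}{\int_0^1k_2(\tau)e^{u\tau}d\tau}
=\frac{\Big(\int_0^1\frac{k(1-\tau)}{k(1)}e^{-u\tau}d\tau\Big)^2}{\int_0^1\frac{k_2(1-\tau)}{k_2(1)}e^{-u\tau}d\tau}.
\end{equation}
The function $k$ is increasing and concave with $k(0)=0$. So for $0\le\tau\le1$ we have $k(\tau)\le k(1)$ and
\[
k_2(\tau)=\tau\int_0^1k(\tau v)\,k(\tau(1-v))\,dv\geq\tau^3k_2(1).
\]
Suppose $u\geq6$. The measure $e^{-u\tau}d\tau$ on $[0,1]$ has mass at most $1/u$ and, once normalized, mean at most $1/u$. Applying Jensen's inequality to $(1-\tau)^3$ in the last expression of Eq.~\eqref{eq:phi} yields
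\[
\varphi(z)\le\frac{1/u}{(1-1/u)^3}\le\frac{36}{125}\qquad\text{for }z\le b-6 .
\]

The middle expression of Eq.~\eqref{eq:phi} says that $e^{-z}\varphi(z)=(c/d^2)/\Pr\{\tau_1+\tau_2\le1\}$, where $\tau_1,\tau_2$ are independent with density proportional to $k(\tau)e^{u\tau}$ on $[0,1]$. These variables increase stochastically with $u$. Hence $e^{-z}\varphi(z)$ is nonincreasing in $z$, and it is at least $c/d^2$. Comparing with the point $z=b-6$, we get
\[
\frac c{d^2}\le\frac{36}{125}e^{6-b},\qquad\varphi(z)\le\frac{36}{125}\big(1+e^{6-b}e^z\big)\quad\text{for all }z .
\]
Since $\eta+\E e^Z=1$ and $b\geq8$, we conclude that $c\eta/d^2+\E\varphi(Z)\le\frac{36}{125}(1+e^{-2})<\frac13$.
\end{proof}

We return to the theorem and show that $\cB$ is affine in $F$. Let $\Phi(\theta)=\theta+(1-\theta)F(s)$. Expanding $F=\Lambda^{1+s}$ in powers of $1-\Lambda$ gives
\begin{equation}\label{eq:Phi}
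\Phi=\Lambda+\tfrac s2(1-\Lambda)^2+O\big(s\,|1-\Lambda|^3\big).
\end{equation}
The estimate is uniform for $s,\Lambda\in[0,1]$, because the coefficients $(-1)^j\binom{1+s}j$, $j\geq2$, are nonnegative and sum to $s$. In particular $\Phi=\Lambda+\frac12\Lambda'(0)^2\theta^3+O(\theta^4)$, and so
\begin{equation}\label{eq:affine}
\cB(F)=H(\partial)\Phi(0)-6cm\,\partial\Phi(0)+3cm^2 .
\end{equation}
This is affine in $F$. By Proposition~\ref{prop:classical}(a), we may thus assume that $\Lambda(\theta)=\E e^{\theta Z}$ with $\E e^Z\le1$. The bound $\cB(F)\le1$ is then Lemma~\ref{lemm:moment}.

For $S_{N,q}$ we have $\Lambda(\theta)=\E e^{\theta Z}$, where $Z=b$ with probability $p$ and $Z=a$ otherwise. Here $\E H(Z)=\E\ell(Z)=\E e^Z=1$. Hence $\E Z=m$ and $\cB(F)=1$. The last claim follows from Eq.~\eqref{eq:BIVT}.
\end{proof}

We now attach a qubit to the extremal channel. Use the nodes \eqref{eq:nodes} and put $\delta=e^{-\Delta}$. Choose rank-one projections $\Pi_0,\Pi_1$ on $\mathbb C^2$ with $\Tr\Pi_0\Pi_1=1-\epsilon$, and let
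\begin{equation}
\sigma_i=\frac{\Pi_i+\delta(\mathbf 1-\Pi_i)}{1+\delta},\qquad i=0,1 .
\end{equation}
Let $W^\epsilon$ be the flagged channel with the noise of $S_{N,q}$, with flag $\rho_0=\sigma_0$ when no error occurs, and with flags $\rho_j=\sigma_1$ for $j\neq0$. Write $F_\epsilon$ for its function \eqref{eq:flag}.

\begin{theo}\label{theo:main}
Let $q\le e^{-8}$ and $q\log N\geq1/3$; for example, $q=2^{-12}$ and $N=2^{2048}$. Then $\cB(F_\epsilon)>1$ for all sufficiently small $\epsilon>0$. Hence no classical channel and input have the same triple $(I,V,T)$ as $W^\epsilon$.
\end{theo}

\begin{proof}
Put $A=(1-p)e^{a\theta}$, $B=pe^{b\theta}$, $\lambda=A+B$ and $y=\delta^{1-\theta}$. By Eq.~\eqref{eq:flag},
\[
(1+\delta)F_\epsilon(s)=\Tr\big(y\lambda\mathbf 1+(1-y)(A\Pi_0+B\Pi_1)\big)^{1+s}.
\]
The matrix $A\Pi_0+B\Pi_1$ has trace $\lambda$ and determinant $\epsilon AB$. So the matrix inside the trace has eigenvalues
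\[
\lambda-\epsilon(1-y)\frac{AB}\lambda+O(\epsilon^2),\qquad y\lambda+\epsilon(1-y)\frac{AB}\lambda+O(\epsilon^2).
\]
They are positive and jointly analytic near $(\epsilon,\theta)=(0,0)$, so the error terms may be differentiated in $\theta$. Using $y^{1+s}=\delta$ and $y^s=\delta^\theta$, we obtain
\[
\Lambda_\epsilon=F_\epsilon^{1-\theta}=\lambda-\frac\epsilon{1+\delta}\,g+O(\epsilon^2),\qquad g=\frac{AB}\lambda(1-\delta^{1-\theta})(1-\delta^\theta).
\]
Now $H(\partial)\lambda(0)=(1-p)e^a+pe^b=1$, so Eq.~\eqref{eq:B} gives
\[
\cB(F_\epsilon)\geq1-\frac\epsilon{1+\delta}H(\partial)g(0)+O(\epsilon^2).
\]
It remains to prove that $H(\partial)g(0)<0$.

Let $v=e^{\Delta\theta}-1$. Since $p+(1-p)\delta=q$,
\[
\frac g{p(1-p)}=e^{a\theta}\,\frac{v(1-\delta-\delta v)}{1+pv}=e^{a\theta}\big[(1-\delta)v-qv^2+pqv^3\big]+O(\theta^4).
\]
The value of $qH(\partial)[e^{a\theta}v^n]$ at $\theta=0$ is the $n$th forward difference $D_n$, at $j=0$, of the cubic $j\mapsto qH(a+j\Delta)$. At $j=0,1$ this cubic has values $\delta,1$ and derivatives $\delta\Delta,\Delta$. Therefore
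\[
D_1=1-\delta,\qquad D_2=(4+2\delta)\Delta-6(1-\delta),\qquad D_3=6(1+\delta)\Delta-12(1-\delta).
\]
Finally, $\Delta=\log(1+N(1-q)/q)\geq\log N$, so $q\Delta\geq1/3$ and
\begin{align*}
\frac{q\,H(\partial)g(0)}{p(1-p)}&=(1-\delta)D_1-qD_2+pqD_3\\
&\le1+6q-(4-12q)\,q\Delta\le10q-\tfrac13<0 .\qedhere
\end{align*}
\end{proof}

Optimizing the classical input can only increase $E_0$, and the violation is in the direction of a smaller $E_0$. For this reason the separation extends to reliability functions, even for DMCs whose optimal input depends on $s$.

\begin{coro}\label{coro:rel}
Let $W=W^\epsilon$ be as in Theorem~\ref{theo:main}, with $\epsilon>0$ sufficiently small, and let $C$ and $V$ be its capacity and dispersion. There are DMCs with capacity $C$ and dispersion $V$. For every such DMC $Q$, the reliability functions satisfy
\begin{equation}\label{eq:gap}
\liminf_{R\nearrow C}\frac{E_Q(R)-E_W(R)}{(C-R)^3}\geq\frac{\cB(F_\epsilon)-1}{6cV^3}>0 .
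\end{equation}
Moreover, no DMC at all has $E_Q=E_W$ on an interval $(R_0,C)$.
\end{coro}

\begin{proof}
Both $C$ and $V$ are positive at $\epsilon=0$, and hence for small $\epsilon$. So $(C,C^2+V)$ is interior to the convex hull of $\{(K,K^2):K\geq0\}$. It is therefore a finite convex combination of such points with $e^{-K}$ rational, and Proposition~\ref{prop:classical}(b) provides a DMC with capacity $C$ and dispersion $V$.

Let $R<C$ be close to $C$. By the concavity theorem of Ref.~\cite{CH16}, both optimizations in Eq.~\eqref{eq:coding} for $W$ are solved by the small root of $E_0'(s)=R$. Consequently,
\[
E_W(R)=\frac{(C-R)^2}{2V}+\frac{T_W(C-R)^3}{6V^3}+O\big((C-R)^4\big).
\]
For $Q$, take an input that attains $C$ and $V$, and let $T_Q$ be the corresponding third derivative. The lower bound in Eq.~\eqref{eq:coding} at $s=(C-R)/V$ shows that $E_Q(R)$ is at least the same expression with $T_Q$ in place of $T_W$. By Eq.~\eqref{eq:BIVT} and Theorem~\ref{theo:classical}, $c(T_Q-T_W)\geq\cB(F_\epsilon)-1$. This proves Eq.~\eqref{eq:gap}.

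If a DMC had $E_Q=E_W$ on $(R_0,C)$, it would have capacity $C$ and dispersion $V$ by Lemma~\ref{lemm:coding}. This contradicts Eq.~\eqref{eq:gap}.
\end{proof}

The next theorem determines how many values of $E_0$ are needed to rule out classical approximation.

\begin{theo}\label{theo:three}
\leavevmode
\begin{itemize}
\item[\textnormal{(a)}] For every c-q channel and input, and all $0<s_1<s_2$, the pair $(F(s_1),F(s_2))$ is a limit of classical pairs.
\item[\textnormal{(b)}] Fix $F_\epsilon$ as in Theorem~\ref{theo:main}, with $\cB(F_\epsilon)>1$, and let $s_j=jh/(1-jh)$. For all sufficiently small $h>0$, the triple $(F_\epsilon(s_1),F_\epsilon(s_2),F_\epsilon(s_3))$ is not a limit of classical triples.
\end{itemize}
\end{theo}

\begin{proof}
(a) Put $f_j=F(s_j)$. As $E_0$ is nondecreasing and concave \cite{Hol00,CH16}, we have $f_1^{s_2/s_1}\le f_2\le f_1\le1$. The case $f_1=1$ is trivial. Otherwise, for $K\geq-s_1^{-1}\log f_1$, choose $\pi\in(0,1]$ so that $1-\pi+\pi e^{-sK}$ equals $f_1$ at $s_1$. As $K$ grows, the value at $s_2$ moves continuously from $f_1^{s_2/s_1}$ and tends to $f_1$. Now apply Proposition~\ref{prop:classical}(b).

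(b) Define $\cB_h$ by replacing $\partial$ in Eq.~\eqref{eq:affine} with the forward difference quotient of step $h$. Then $\cB_h(F)$ is an affine function of $F(s_1),F(s_2),F(s_3)$, and $\cB_h(F_\epsilon)\to\cB(F_\epsilon)>1$. By Proposition~\ref{prop:classical}(a), it suffices to prove
\begin{equation}\label{eq:uniform}
\limsup_{h\to0}\ \sup_Z\ \cB_h\big((\E e^{\theta Z})^{1+s}\big)\le1,
\end{equation}
where $Z$ has finitely many values and $\E e^Z\le1$. The constants below do not depend on $Z$ or on $h\le1/6$.

Put $\xi=(e^{hZ}-1)/h$, so that $\Lambda(jh)=\E(1+h\xi)^j$. The $n$th difference quotient of $\Lambda$ at $0$ is then $\E\xi^n$. For $j\le3$, Jensen's inequality gives $0\le1-\Lambda(jh)\le jh|\E\xi|$, and also $h|\E\xi|=1-\Lambda(h)\le1$. It follows that
\[
(1-\Lambda(jh))^2-(jh\,\E\xi)^2=O\big(h|\E\xi|\,(h^2\E\xi^2+h^3\E|\xi|^3)\big)=O(h^3\E|\xi|^3).
\]
By Eq.~\eqref{eq:Phi}, $\Phi(jh)=\Lambda(jh)+\frac12(jh)^3(\E\xi)^2+O(h^4(1+\E|\xi|^3))$. Hence
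\begin{equation}\label{eq:Bh}
\cB_h=\E H(\xi)+3c(\E\xi-m)^2+O\big(h(1+\E|\xi|^3)\big).
\end{equation}
We have $\E(1+h\xi)^{1/h}\le1$, and $(1+h\xi)^{1/h}\geq(1+\xi/4)^4$ when $\xi>0$. So the positive part satisfies $\E\xi_+^4\le256$. Eq.~\eqref{eq:Bh} now gives $\cB_h\le O(1)-\frac c2\E|\xi|^3$ for small $h$.

Suppose Eq.~\eqref{eq:uniform} fails along a sequence $(h_n,\xi_n)$ with $h_n\to0$. Then $\E|\xi_n|^3$ is bounded, and a subsequence converges in law to some $\xi$ with $\E|\xi|^3<\infty$. The first two moments converge. The bound on the positive parts and Fatou's lemma give $\limsup\E\xi_n^3\le\E\xi^3$, and Fatou's lemma also gives $\E e^\xi\le1$. Lemma~\ref{lemm:moment} and Eq.~\eqref{eq:Bh} then imply $\limsup\cB_{h_n}\le1$, a contradiction.
\end{proof}

The results so far concern a neighbourhood of $s=0$. A different construction treats all other intervals, with a gap that does not vanish as the interval shrinks.

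\begin{theo}\label{theo:interval}
For every $s_0>0$ with $s_0\neq1$, there is $\kappa>0$ with the following property. For each interval $J\subset[0,\infty)$ with $s_0$ in its interior, some flagged channel with pure flags satisfies
\begin{equation}
\sup_{s\in J}\big|\log F(s)-\log F_{\rm cl}(s)\big|\geq\kappa\qquad\text{for every classical }F_{\rm cl}.
\end{equation}
\end{theo}

\begin{proof}
Put $r=1+s_0$. Hein\"avaara \cite{Hei23} showed that, for two Hermitian matrices, $\Tr|x_1A_1+x_2A_2|^r$ is a positive mixture of $r$th powers of absolute values of linear forms. Our example uses three matrices, and the following lemma shows that they give an obstruction even along a single curve.

\begin{lemm}\label{lemm:nonmix}
Let $r>1$ and $r\neq2$. There are $U\in(1,2)$ and nonzero $v_0,v_1,v_2\in\mathbb C^2$ such that $G(x)=\Tr M(x)^r$ is not an $r$-mixture, where
\[
M(x)=v_0v_0^\dagger+x\,v_1v_1^\dagger+x^Uv_2v_2^\dagger .
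\]
\end{lemm}
\begin{proof}
Write $U=1+\gamma$, $y=x^\gamma$ and $z=x^U=xy$, and take $v_0=(1,0)$. Suppose that Eq.~\eqref{eq:mixture} holds. Statements about $\mu$ are meant $\nu$-almost everywhere. Since $G=O(1)$ at $0$ and $G=O(x^{rU})$ at $\infty$, every $\mu$ is supported in $[0,U]$ by Lemma~\ref{lemm:peel}(a).

\emph{Case $1<r<2$.} Take $v_1=(0,1)$, $v_2=(1,1)$ and $1<U<r^2/(2r-1)$; note that $U<r$. As $x\to0$, the eigenvalues of $M$ are $1+z+O(z^2)$ and $x+z+O(z^2)$. As $x\to\infty$, they are $2z+x/2+o(x)$ and $x/2+o(x)$. Thus
\begin{align}
G(x)&=1+rz+x^r(1+y)^r+O(z^2),&&x\to0,\label{eq:at0}\\
G(x)&=2^rz^r+r2^{r-2}xz^{r-1}+o(xz^{r-1}),&&x\to\infty.\label{eq:atinf}
\end{align}
Apply Lemma~\ref{lemm:peel}(b) to Eq.~\eqref{eq:atinf}. It gives $\int\mu\{U\}^rd\nu=2^r$, and it shows that each $\mu$ either has no mass in $(1,U)$ or has no mass above $U-\gamma/r$. Since $r<2$, we have $U-\gamma/r<1+\gamma/r$. In both cases,
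\begin{equation}\label{eq:hole}
\mu\big([1+\gamma/r,\,U)\big)=0 .
\end{equation}

Next we apply Lemma~\ref{lemm:peel}(b) three times to Eq.~\eqref{eq:at0}. First take $(\alpha,d)=(0,U)$. On $\Omega_0$, the measure $\mu$ is concentrated on $\{0,U\}$. The inequality $0\le(\beta+v)^r-\beta^r-r\beta^{r-1}v\le v^r$, valid for $v\geq0$, gives
\[
G_{\Omega_0}=1+c_0z+R_1,\qquad0\le R_1=O(z^r),
\]
for a constant $c_0$.

The complement of $\Omega_0$ therefore contributes $(r-c_0)z+O(x^r)$. Take $(\alpha,d)=(U,r-U)$. Our choice of $U$ means that $U/r+d>U$. Hence $\tilde\mu=0$ on $\Omega_U$, and $G_{\Omega_U}=(r-c_0)z$ exactly.

The remaining measures contribute $x^r(1+y)^r-R_1+O(z^2)$. Take $(\alpha,d)=(r,\gamma)$. Then $\beta^rd\nu$ is a probability measure on $\Omega_r$, and there $w(x)=\xi y$ for some $\xi=\xi(\mu)\geq0$. Every other remaining $\mu$ is supported in $[1+\gamma/r,U]$, so by Eq.~\eqref{eq:hole} it is the point mass at $U$. Dividing by $x^r$, and using $z^2/x^r=o(y^2)$, we find
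\[
\E(1+\xi y)^r=(1+y)^r-R_2+o(y^2),\qquad0\le R_2=O(y^r).
\]
The terms of order $y$ give $\E\xi=1$. Subtracting the affine parts and applying Fatou's lemma gives $\E\xi^2\le1$. So $\xi=1$, which means that $G_{\Omega_r}=(x+z)^r$ and $\int_{\Omega_r}\mu\{U\}^rd\nu=1$. It follows that, for all $x$,
\[
G(x)\geq(x+z)^r+(2^r-1)z^r\geq2^rz^r+rxz^{r-1}.
\]
This contradicts Eq.~\eqref{eq:atinf}, because $2^{r-2}<1$.

\emph{Case $r>2$.} Put $r'=\min\{r,3\}$. Take $v_1=(1,r)$, $v_2=(1,-r)$ and $0<\gamma<\min\{1/(2r),r'-2\}$. As $x\to0$, the eigenvalues of $M$ are $1+x+z+r^2(x-z)^2+O(x^3)$ and $O(x)$. Thus
\[
G(x)=1+rx+rz+Ax^2-Bxz+o(xz),\qquad A=\tbinom r2+r^3,\quad B=2r^3-r(r-1)>0 .
\]
By Lemma~\ref{lemm:peel}(b) with $(\alpha,d)=(0,1)$, on $\Omega_0$ we have $L_\mu=\beta+\int_{[1,U]}x^ud\mu$. A second-order Taylor expansion, uniform in $\beta\in[0,1]$, gives
\[
G_{\Omega_0}=1+\int x^ud\omega(u)+O(x^{r'})
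\]
for a finite positive measure $\omega$ on $[1,2U]$. Each $x^u$ equals $L_\mu^r$ for the point mass $\mu$ at $u/r\le U$. Replacing $\Omega_0$ by these point masses produces a new $r$-mixture $G_1$, still with supports in $[0,U]$, such that
\begin{equation}\label{eq:G1}
G_1(x)-rx-rz=Ax^2-Bxz+o(xz).
\end{equation}
From now on, $\nu$ refers to $G_1$.

Apply Lemma~\ref{lemm:peel}(b) with $(\alpha,d)=(1,\gamma)$. On $\Omega_1$, the measure $\tilde\mu$ is supported in $[\gamma,\infty)$. Off $\Omega_1$, the measure $\mu$ is supported in $[U/r,U]$. By dominated convergence, the coefficient of $z$ in $G_1$ is
\[
r=r\int_{\Omega_1}\beta^r\tilde\mu\{\gamma\}\,d\nu+\int_{\Omega_U}\beta^rd\nu .
\]
Since $(1+w)^r\geq1+rw+\binom r2w^2$, the left side of Eq.~\eqref{eq:G1} is at least $\binom r2x^{1+2\gamma}\int_{\Omega_1}\beta^r\tilde\mu\{\gamma\}^2d\nu$. It is also $O(x^2)$, and $2\gamma<1$. Hence $\tilde\mu\{\gamma\}=0$ on $\Omega_1$, and $\int_{\Omega_U}\beta^rd\nu=r$. The left side of Eq.~\eqref{eq:G1} is then
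\[
x\int_{\Omega_1}\beta^r[(1+w)^r-1]\,d\nu+z\int_{\Omega_U}\beta^r[(1+w)^r-1]\,d\nu+\int_{(\Omega_1\cup\Omega_U)^c}L_\mu^r\,d\nu .
\]
All three terms are nonnegative, so each is $O(x^2)$. By Fatou's lemma, $\tilde\mu$ is supported in $[1-\gamma,\infty)$ on $\Omega_1\cup\Omega_U$. But $\tilde\mu$ has no mass above $U-1/r<1-\gamma$, so the first two terms vanish. By Lemma~\ref{lemm:peel}(a), the third term divided by $x^2$ is nondecreasing in $x$. Eq.~\eqref{eq:G1} says that it equals $A-Bx^\gamma+o(x^\gamma)$, a contradiction.
\end{proof}

We now realize $G$ as a scaling limit of channels. Let $(u_0,u_1,u_2)=(0,1,U)$ and let $K$ be large. For $i=0,1,2$, the noise takes
\[
n_i=\big\lceil\|v_i\|^2e^{K(2-u_i)/r}\big\rceil
\]
values, each with probability $e^{Ku_i}/\Gamma$ and flag $v_iv_i^\dagger/\|v_i\|^2$. Here $\Gamma$ is the normalizing constant, and $N=n_0+n_1+n_2$. Call the resulting function $F^{(K)}$. For fixed $x>0$ and $t=t_K(x)$, Eq.~\eqref{eq:flag} gives
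\[
F^{(K)}(t-1)=N^{1-t}\,\Gamma^{-1}e^{2Kt/r}\,\Tr\big(M(x)+o(1)\big)^t .
\]
Hence $A_KB_K^tF^{(K)}(t-1)\to G(x)$, with $A_K=\Gamma/N$ and $B_K=Ne^{-2K/r}$.

Let $J_K=\{s:|1/(1+s)-1/r|\le K^{-1/2}\}$, and let $d_K$ be the infimum of $\sup_{J_K}|\log F^{(K)}-\log F_{\rm cl}|$ over all classical $F_{\rm cl}$. For each $x$, the point $t_K(x)-1$ lies in $J_K$ when $K$ is large. If $\liminf d_K=0$, then Lemma~\ref{lemm:limit} shows that $G$ is an $r$-mixture, contrary to Lemma~\ref{lemm:nonmix}. So there is $\kappa>0$ such that $d_K\geq\kappa$ for all large $K$. Since $J_K\subset J$ for large $K$, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The concavity theorem of Cheng and Hsieh \cite{CH16} cannot be explained by a classical channel with the same auxiliary function. A third-order inequality holds for all classical channels and fails for a c-q channel, and the failure is visible in the reliability function near capacity. On every interval of $[0,\infty)$, the classical auxiliary functions are not even dense among the quantum ones.

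Our examples have very large alphabets. We have not optimized the constants $e^{-8}$ and $1/3$, and the constant $\kappa$ in Theorem~\ref{theo:interval} comes from a compactness argument. We do not know whether a binary-input c-q channel can have a non-classical triple $(I,V,T)$, or what the best lower bound on $T$ is for c-q channels with given $I$ and $V$.

\end{document}
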